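# Plain SGD under Heavy-Tailed Strong Growth: Convexity Replaces Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The heavy-tailed strong growth condition bounds the $p$-th moment of the gradient noise, $p\in(1,2)$, by a multiple of $\|\nabla f(x)\|^p$. The variance may be infinite at every non-stationary point. Mini-batch normalized SGD is known to keep its deterministic rate under this condition. We ask whether the normalization is needed, and show that for smooth objectives the answer depends on convexity. For non-convex objectives it is needed: the complexity of plain SGD with its best step-size schedule is $\Theta(\varepsilon^{-p/(p-1)})$, against $O(\varepsilon^{-2})$ for normalized SGD. For convex objectives it is not: with one sample per step and a fixed step size, the last iterate of plain SGD has the $O(1/N)$ rate of gradient descent. The proof uses a potential built from all Moreau envelopes of the objective. We also give a method without clipping or normalization that has the nearly optimal complexity $\varepsilon^{-1/2-o(1)}$.

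## 1 Introduction

When a model interpolates its data, the gradient noise disappears at a solution. The strong growth condition (SGC) expresses this by bounding the second moment of the stochastic gradient by $\rho\|\nabla f(x)\|^2$. Under SGC, SGD with a constant step size behaves like gradient descent slowed by a factor $\rho$ (Schmidt and Le Roux, 2013; Vaswani et al., 2019).

Lobanov and Koloskova (2026) study a heavy-tailed SGC, which controls only a moment of order $p<2$. They prove that normalized SGD (NSGD) with batches of size $O(\rho^{1/(p-1)})$ matches its deterministic counterpart. With finite variance and $L$-smoothness, the same conclusion needs neither normalization nor batches. This suggests a question:

> *Under heavy-tailed strong growth, does plain SGD also converge at the deterministic rate?*

The usual proofs suggest that it does not. A step of size $\eta$ gains an amount of order $\eta\|\nabla f\|^2$, while the noise costs an amount of order $\eta^p\|\nabla f\|^p$. For any fixed $\eta$, the cost dominates once the gradient is small. We show that this obstruction is real for non-convex objectives and can be removed for convex ones.

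Our contributions are the following.

- (**Section 4.1**). For non-convex $L$-smooth objectives, plain SGD has complexity $\Theta\big(\rho^{1/(p-1)}\varepsilon^{-p/(p-1)}\big)$. The lower bound holds in dimension two and for every step-size schedule. Normalization therefore gives a polynomial speedup.
- (**Section 4.2**). For convex $L$-smooth objectives, plain SGD with step size of order $1/(\rho^{1/(p-1)}L)$ converges almost surely. Its last iterate has rate $O(1/N)$, and the rate is linear under an error bound. We also cover an additive noise term.
- (**Section 4.3**). A method that is linear in the stochastic gradients has convex complexity $\rho^{1/(p-1)}\varepsilon^{-1/2-o(1)}$. This matches a lower bound up to the $o(1)$.

## 2 Problem Setup

We minimize $f(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^d$ and write $F_k=f(x^k)-f^*$, where $f^*=\inf f>-\infty$.

### 2.1 Assumptions on the objective function

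**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz.

This is the case $L_1=0$ of $(L_0,L_1)$-smoothness. For $L_1>0$, clipping helps even with exact gradients (Zhang et al., 2020a). Taking $L_1=0$ isolates the effect of the noise.

**Assumption 2.2 (Optional).** The function $f$ is convex and $X^*=\arg\min f$ is nonempty.

In this case we fix $x^*\in X^*$ and put $R_0=\|x^0-x^*\|$. We assume neither convexity nor smoothness of the individual functions $f(\cdot,\xi)$.

### 2.2 Assumptions on the gradient oracle

**Assumption 2.3.** There are $p\in(1,2)$, $\rho\ge1$ and $\sigma\ge0$ such that, for all $x$,
$$
\mathbb E\,\nabla f(x,\xi)=\nabla f(x),\qquad 
\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^p\le(\rho-1)\|\nabla f(x)\|^p+\sigma^p .
$$

This noise model comes from Liu and Zhou (2025). The case $\sigma=0$ is the heavy-tailed SGC of Lobanov and Koloskova (2026). Throughout,
$$
q=\frac p{p-1},\qquad \rho_p=\rho^{1/(p-1)},\qquad [Y]_s=(\mathbb E\|Y\|^s)^{1/s}.
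$$
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and constants written $C_p$, depend only on $p$.

For convex problems we bound $[F_N]_{p/2}$. By Markov's inequality, $F_N\le\delta^{-2/p}[F_N]_{p/2}$ with probability at least $1-\delta$.

No higher moment can be bounded for plain SGD. In the example of Lobanov and Koloskova, $f(x)=\frac12\|x\|^2$ and $\nabla f(x,\xi)=(1+Z)x$, where $Z$ is symmetric Pareto with any index $\alpha\in(p,2]$. There $\mathbb EF_1^{\alpha/2}=\infty$ whenever $x^0\ne0$.

## 3 Related works

**Clipping and normalization** are the standard remedies for heavy tails (Zhang et al., 2020b; Hübler et al., 2025). For gradient-dependent noise, Liu and Zhou (2025) and Lobanov and Koloskova (2026) analyze normalized methods, and Nekrasova et al. (2026) analyze clipping. Proposition H.6 of the last paper also shows that single-sample clipping can fail on a one-dimensional quadratic with multiplicative noise. *We determine when these modifications can be dropped without changing the rate.*

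**Plain SGD with infinite variance** was analyzed by Wang et al. (2021) for a class of strongly convex problems. Fatkhullin et al. (2025) and Liu (2026) treat convex and non-convex problems, and the exponent $p/2$ also appears in the latter work. With a uniform bound on the $p$-th moment, the convex rate is $N^{-(p-1)/p}$. Replacing $\|\nabla f\|$ by a bound of order $LR_0$ in Assumption 2.3 gives only this rate. *We obtain $N^{-1}$ for every $p>1$, with a step size independent of the horizon.*

**Acceleration** under SGC with finite variance is due to Vaswani et al. (2019). Vasin et al. (2023) treat relative errors that are small in terms of the condition number. Lobanov, Dvinskikh and Gasnikov (2026) give an accelerated method in a more general heavy-tailed model with $(H_0,H_1)$-smoothness. *For $L$-smooth objectives under heavy-tailed SGC, we attain the deterministic exponent $1/2$ for every $p>1$ with a linear method.*

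## 4 Plain SGD under Heavy-Tailed Strong Growth

> **Algorithm 1: SGD**
>
> **Input:** $x^0$, number of iterations $N$, deterministic step sizes $\eta_k>0$.
>
> For $k=0,\dots,N-1$, draw a fresh sample $\xi^k$ and set $x^{k+1}=x^k-\eta_k\nabla f(x^k,\xi^k)$.

### 4.1 Non-convex functions

For a target gradient norm $\varepsilon$, put $K=LF_0/\varepsilon^2$.

**Theorem 4.1 (Non-convex, upper bound).** *Let Assumptions 2.1 and 2.3 hold with $\sigma=0$, and run SGD with the constant step size*
$$
\eta=\frac1L\min\Big\{1,\ \big(128(\rho-1)K^{1-p/2}\big)^{-1/(p-1)}\Big\}.
$$
*Then $\min_{k\le N}\|\nabla f(x^k)\|<\varepsilon$ with probability at least $3/4$ once*
$$
N\ge\frac{512F_0}{\eta\varepsilon^2}=O\big(K+(\rho-1)^{1/(p-1)}K^{q/2}\big).
$$

**Theorem 4.2 (Non-convex, lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L,F_0,\varepsilon>0$ satisfy $K\ge c^{-2}$, and let*
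$$
1\le N\le(\rho-1)^{1/(p-1)}(c^2K)^{q/2}.
$$
*For any positive step sizes $\eta_0,\dots,\eta_{N-1}$ there is a problem on $\mathbb R^2$, with initial gap $F_0$ and satisfying Assumptions 2.1 and 2.3 with $\sigma=0$, on which*
$$
\mathbb P\big(\|\nabla f(x^k)\|=\varepsilon\ \text{ for all }k\le N\big)\ge0.99 .
$$

The proofs are in Appendices B.1 and B.2. In the lower bound, the iterate slides down a gentle slope. Before it reaches the bottom, a rare sideways jump moves it to a higher and longer slope.

**Comparison to the prior works.** For $\rho\ge2$ and large $K$, the complexity of SGD is thus $\Theta(\rho_pK^{q/2})$. NSGD needs only $O(\rho_pK)$ oracle calls (Lobanov and Koloskova, 2026, Proposition 4.4). At $p=3/2$ the comparison is $\varepsilon^{-3}$ against $\varepsilon^{-2}$, and the exponent for SGD tends to infinity as $p\to1$.

### 4.2 Convex functions

Define
$$
\eta_*=\frac1L\min\Big\{\frac1{24},\ \Big(\frac{p-1}{24(\rho-1)}\Big)^{1/(p-1)}\Big\},\qquad\text{so that}\qquad \frac1{\eta_*}=O(\rho_pL).
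$$
The following theorem is our main result.

**Theorem 4.3 (Convex, SGD).** *Let Assumptions 2.1–2.3 hold with $\sigma=0$, and run SGD with a constant step size $\eta\le\eta_*$.*

1. *The iterates converge almost surely to a minimizer of $f$.*
2. *For every $N\ge1$,*
$$
\big[f(x^N)-f^*\big]_{p/2}\le C_p\,\frac{R_0^2}{\eta N}.
$$
3. *If $\|\nabla f(x)\|\ge\mu\operatorname{dist}(x,X^*)$ for all $x$, as holds under $\mu$-strong convexity, then*
$$
\mathbb E\|\nabla f(x^N)\|^p\le\Big(1-\frac{3\eta\mu}{4q}\Big)^N(LR_0)^p .
$$

The proof is in Appendix B.3. It uses the Moreau envelopes $M_\gamma$ of $f$ and the potential
$$
V_\tau(x)=\int_0^\tau\|\nabla M_\gamma(x)\|^p\,d\gamma. \tag{1}
$$
Here $\tau$ plays the role of the remaining time. A gradient step lowers the potential by an amount of order $\eta\|\nabla f\|^p$. A mean-zero perturbation $h$ raises its expectation by $O(L^{p-1}\mathbb E\|h\|^p)$. Gain and cost now contain the same power of the gradient, so one step size works at every accuracy.

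A single Moreau envelope is a familiar potential in stochastic optimization (Davis and Drusvyatskiy, 2019). Integrals like (1) define interpolation classes of monotone operators (Brézis, 1973). To our knowledge, the two estimates for $V_\tau$ and their use for SGD are new.

**Comparison to the prior works.** First, with $\eta=\eta_*$ the oracle complexity is $O(\rho_pLR_0^2/\varepsilon)$. Proposition 4.8 of Lobanov and Koloskova (2026) gives this bound for NSGD with an extra factor $\log(F_0/\varepsilon)$, in the stronger metric $\mathbb EF_N$. It requires mini-batches and a normalization parameter tuned to $\varepsilon$.

Second, that proposition assumes that all samples are convex and smooth with common constants. For $\mathcal L_1=0$ this forces $\|\nabla f(x,\xi)\|\le\mathcal L_0\|x-x^*\|$, so the noise is bounded at each point. Theorem 4.3 covers infinite variance, including the Pareto example of Section 2.2.

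**Proposition 4.4 (Additive noise).** *Let Assumptions 2.1–2.3 hold with any $\sigma\ge0$, let $\eta\le\eta_*$, and put $\bar x^N=\frac1N\sum_{k<N}x^k$. Then*
$$
\big[f(\bar x^N)-f^*\big]_{p/2}\le\frac{3R_0^2}{\eta N}+11\eta\sigma^2N^{2/p-1}.
$$
*For $\eta=\min\{\eta_*,R_0/(\sigma N^{1/p})\}$, the right side is $O\big(\rho_pLR_0^2/N+\sigma R_0N^{-(p-1)/p}\big)$.*

The slow heavy-tailed rate is therefore caused only by the additive part of the noise.

**Remark 4.5 (Tightness).** For $\rho\ge3$, put $m=((\rho-1)/2)^{1/(p-1)}=\Theta(\rho_p)$. Consider the *masked oracle*
$$
\nabla f(x,\xi)=m\xi\,\nabla f(x),\qquad \xi\sim\mathrm{Bernoulli}(1/m).
$$
It satisfies Assumption 2.3 with $\sigma=0$, because $\mathbb E|m\xi-1|^p\le2m^{p-1}$. On $f(x)=Lx^2/2$, each step multiplies the iterate by $1$ or by $1-\eta mL$. Convergence thus requires $\eta<2/(mL)$.

With exact gradients on $f(x)=\lambda x^2/2$, where $\lambda=\min\{L,1/(2\eta N)\}$, we have $F_N\ge\lambda R_0^2/8$. So both the step size and the rate in Theorem 4.3(2) have the right order for constant-step SGD.

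### 4.3 Acceleration for convex functions

Call a method *linear* if its queries and output equal $x^0$ plus linear combinations of earlier oracle answers, with coefficients fixed in advance. Such a method does not clip or normalize. Put $\kappa=LR_0^2/\varepsilon$.

**Theorem 4.6 (Convex, accelerated).** *Let Assumptions 2.1–2.3 hold with $\sigma=0$, and let $\kappa\ge16$. A linear method (Algorithm 2) returns $\hat x$ with $[f(\hat x)-f^*]_{p/2}\le\varepsilon$ after at most*
$$
\rho_p\sqrt\kappa\,\exp\big(C_p\sqrt{\ln\kappa\,\ln\ln\kappa}\big)
$$
*oracle calls.*

A *span method* keeps its queries and output in $x^0$ plus the span of earlier answers, with arbitrary adaptive coefficients. This class contains linear methods, clipped SGD, NSGD and their momentum variants.

**Proposition 4.7 (Lower bound).** *Let $\rho\ge3$ and let $m$ be as in Remark 4.5. For every $N\ge1$ there is a problem satisfying Assumptions 2.1–2.3 with $\sigma=0$ on which every span method with $N$ oracle calls has, with probability at least $1/2$,*
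$$
f(\hat x)-f^*\ge\frac{3LR_0^2}{32(2N/m+2)^2}.
$$

For large $\kappa$, span methods therefore need $\Omega(\rho_p\sqrt\kappa)$ calls. Both proofs are in Appendix C.

## 5 Discussion and Limitation

First, our convex guarantees depend polynomially on the inverse failure probability. For plain SGD this is unavoidable, by the Pareto example. Normalization and clipping remain useful when one needs $\mathbb EF_N$ or very high confidence.

Second, the factor $(24/(p-1))^{1/(p-1)}$ in $1/\eta_*$ grows faster as $p\to1$ than the constant in the NSGD batch size. We have not optimized it.

Third, Theorem 4.2 concerns single-sample SGD with step sizes fixed in advance. We do not treat $L_1>0$, and we do not know whether the subpolynomial factor in Theorem 4.6 can be removed.

## 6 Conclusion

Under heavy-tailed strong growth and $L$-smoothness, normalization gives a polynomial speedup over plain SGD on non-convex objectives. On convex objectives, plain SGD already has the rate of gradient descent, slowed by the necessary factor $\rho^{1/(p-1)}$. A linear method also attains the accelerated exponent.

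---

# APPENDIX

## A Auxiliary Results

**Basic inequalities.** In any Euclidean space, the gradient of $\|\cdot\|^p/p$ is $(p-1)$-Hölder with constant $2^{2-p}$ (Rodomanov and Nesterov, 2020). Hence, for a fixed vector $z$ and a mean-zero random vector $h$,
$$
\mathbb E\|z+h\|^p\le\|z\|^p+2\,\mathbb E\|h\|^p. \tag{2}
$$
Concavity of $t\mapsto t^{p/2}$ gives, for $a>0$ and $b\ge0$,
$$
b^p\le a^p+\tfrac p2a^{p-2}(b^2-a^2). \tag{3}
$$
A dot denotes the derivative in $\gamma$. For absolutely continuous $w$ and $H$,
$$
-\int_0^\tau w\dot H\,d\gamma=w_0H_0+\int_0^\tau H\dot w\,d\gamma-w_\tau H_\tau. \tag{4}
$$

Assumptions 2.1 and 2.2 are in force for the rest of this appendix.

### A.1 Moreau envelopes

Put $M_0=f$ and, for $\gamma>0$,
$$
M_\gamma(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\gamma}\Big\}.
$$
For $\gamma\ge0$ write
$$
g_\gamma(x)=\nabla M_\gamma(x),\qquad a_\gamma(x)=\|g_\gamma(x)\|,\qquad \ell_\gamma=\frac L{1+\gamma L}.
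$$
Then $\dot\ell=-\ell^2$ and $\int_\tau^\infty\ell_\gamma^p\,d\gamma=\ell_\tau^{p-1}/(p-1)$.

We use the following standard facts (see Bauschke and Combettes, 2017).

- $M_\gamma$ is convex and has the same minimizers and minimum value as $f$.
- $M_\gamma$ is $\ell_\gamma$-smooth, since its conjugate is $(1/L+\gamma)$-strongly convex.
- The envelope of $M_\gamma$ with parameter $s$ is $M_{\gamma+s}$. In particular, $g_{\gamma+s}(x)=g_\gamma(x-s\,g_{\gamma+s}(x))$.
- The map $\gamma\mapsto M_\gamma(x)$ is continuous on $[0,\infty)$, with derivative $-a_\gamma(x)^2/2$ for $\gamma>0$.

**Lemma A.1.** *Fix $x$ and let $r=\operatorname{dist}(x,X^*)$.*

*(a) $\langle g_\gamma,g_0\rangle\ge\max\{a_\gamma^2,\ \ell_\gamma a_0^2/L\}$.*

*(b) $a_\gamma$ is nonincreasing in $\gamma$, and $\|g_{\gamma+s}-g_\gamma\|\le s\ell_\gamma a_{\gamma+s}$. Thus $\gamma\mapsto g_\gamma$ is Lipschitz, and $\|\dot g_\gamma\|\le\ell_\gamma a_\gamma$ almost everywhere.*

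*(c) $\ell_\gamma a_0/L\le a_\gamma\le\ell_\gamma r$, and $f(x)-f^*=\frac12\int_0^\infty a_\gamma^2\,d\gamma$.*

*(d) The potential (1) satisfies $\tau a_\tau^p\le V_\tau(x)\le\tau a_0^p$ and*
$$
\frac{a_0^p}{(p-1)L}\le V_\infty(x)\le\min\Big\{\frac{L^{p-1}r^p}{p-1},\ q\,r\,a_0^{p-1}\Big\}.
$$

*Proof.* (a) The case $\gamma=0$ is trivial. For $\gamma>0$, cocoercivity of $\nabla f$ at $x$ and $x-\gamma g_\gamma$ gives $\gamma\langle g_0-g_\gamma,g_\gamma\rangle\ge\|g_0-g_\gamma\|^2/L$. Therefore
$$
\langle g_\gamma,g_0\rangle\ge a_\gamma^2+\frac{(a_0-a_\gamma)^2}{\gamma L}\ge\frac{a_0^2}{1+\gamma L},
$$
where the last step is the Cauchy–Schwarz inequality.

(b) Part (a) gives $a_s\le a_0$. Applied to $M_\gamma$ in place of $f$, it gives $a_{\gamma+s}\le a_\gamma$. The increment bound follows from $g_{\gamma+s}(x)=g_\gamma(x-sg_{\gamma+s}(x))$ and the smoothness of $M_\gamma$.

(c) The lower bound follows from (a). The upper bound holds because $g_\gamma$ is $\ell_\gamma$-Lipschitz and vanishes on $X^*$. For the identity, integrate $\dot M=-a^2/2$ and use $0\le M_\gamma(x)-f^*\le\ell_\gamma r^2/2\to0$.

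(d) Integrate the bounds in (b) and (c), and use $\int_0^\infty\min\{a_0,r/\gamma\}^p\,d\gamma=q\,r\,a_0^{p-1}$. ∎

### A.2 Effect of a gradient step on the potential

**Lemma A.2.** *Let $0<\eta\le1/L$, $0\le\tau<\infty$ and $x^+=x-\eta\nabla f(x)$. Then*
$$
V_\tau(x^+)\le V_{\tau+\eta}(x)-(1-3\eta L)\,\eta\|\nabla f(x)\|^p .
$$

*Proof.* We may assume $x\notin X^*$, so that $a_\gamma=a_\gamma(x)>0$ for all $\gamma$. Put $b_\gamma=a_\gamma(x^+)$ and $H_\gamma=M_\gamma(x^+)-M_\gamma(x)$. Smoothness of $M_\gamma$ and the two bounds in Lemma A.1(a) give
$$
H_\gamma\le-\eta\langle g_\gamma,g_0\rangle+\tfrac12\ell_\gamma\eta^2a_0^2
\le-\eta\big(1-\tfrac{\eta L}2\big)\langle g_\gamma,g_0\rangle
\le-\eta\big(1-\tfrac{\eta L}2\big)a_\gamma^2 .
$$
Convexity of $M_\tau$ gives $H_\tau\ge-\eta a_\tau a_0$.

Let $w=a^{p-2}$. This weight is Lipschitz on $[0,\tau]$, and it is nondecreasing because $p<2$. By (3), $b^p-a^p\le-p\,w\dot H$. Moreover,
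$$
p\Big(w_0a_0^2+\int_0^\tau a^2\dot w\,d\gamma\Big)=2a_0^p-(2-p)a_\tau^p .
$$
Integrating with (4) and using $\dot w\ge0$, we obtain
$$
V_\tau(x^+)-V_\tau(x)\le-\eta\big(1-\tfrac{\eta L}2\big)\big(2a_0^p-(2-p)a_\tau^p\big)+p\,\eta\,a_\tau^{p-1}a_0 .
$$
By Young's inequality, $p\,a_\tau^{p-1}a_0\le a_0^p+(p-1)a_\tau^p$. The right side is therefore at most
$$
-\eta(1-\eta L)a_0^p+\eta a_\tau^p .
$$
Finally, Lemma A.1(b) gives $a_{\tau+\eta}\ge(1-\eta L)a_\tau$, so
$$
V_{\tau+\eta}(x)-V_\tau(x)\ge\eta a_{\tau+\eta}^p\ge\eta a_\tau^p-2\eta^2La_0^p .
$$
Subtracting this from the previous bound proves the lemma. ∎

### A.3 Effect of a perturbation on the potential

**Lemma A.3.** *For every $x$ and $0\le\tau<\infty$ there is a vector $G$ such that, for all $h$,*
$$
V_\tau(x+h)\le V_\tau(x)+\langle G,h\rangle+\frac{p+1}{p-1}L^{p-1}\|h\|^p .
$$

*Proof.* If $x\in X^*$, take $G=0$ and use Lemma A.1(d). Otherwise write $a=a_\gamma(x)>0$ and $g=g_\gamma(x)$, and set
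$$
G=-p\int_0^\tau a^{p-2}\dot g\,d\gamma .
$$
Fix $h\ne0$ and define
$$
b_\gamma=a_\gamma(x+h),\qquad e_\gamma=\ell_\gamma\|h\|,\qquad w_\gamma=\max\{a_\gamma,e_\gamma\}^{p-2},
$$
$$
H_\gamma=M_\gamma(x+h)-M_\gamma(x)-\langle g_\gamma,h\rangle,\qquad 
I=\int_0^\infty e_\gamma^p\,d\gamma=\frac{L^{p-1}\|h\|^p}{p-1}.
$$
The weight $w$ is nondecreasing and Lipschitz on $[0,\tau]$. We also have
$$
0\le H\le\tfrac12\ell\|h\|^2,\qquad \tfrac12(b^2-a^2)=-\dot H-\langle\dot g,h\rangle .
$$

We claim that
$$
b^p-a^p\le\tfrac p2w(b^2-a^2)+\big(1-\tfrac p2\big)e^p .
$$
If $a\ge e$, this follows from (3). If $a<e$, apply (3) with $e$ in place of $a$ and use $\frac p2e^{p-2}a^2\le a^p$. Integrating the claim gives
$$
V_\tau(x+h)-V_\tau(x)\le-p\int_0^\tau w\dot H\,d\gamma-p\int_0^\tau w\langle\dot g,h\rangle\,d\gamma+\big(1-\tfrac p2\big)I. \tag{5}
$$

For the first integral, use (4), the bounds on $H$, a second integration by parts, and $w\le e^{p-2}$:
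$$
\begin{aligned}
-\int_0^\tau w\dot H\,d\gamma
&\le\frac{\|h\|^2}2\Big(w_0\ell_0+\int_0^\tau\ell\,\dot w\,d\gamma\Big)
=\frac{\|h\|^2}2\Big(w_\tau\ell_\tau+\int_0^\tau w\ell^2\,d\gamma\Big)\\
&\le\frac{\|h\|^p}2\Big(\ell_\tau^{p-1}+\int_0^\tau\ell^p\,d\gamma\Big)\le\frac I2 .
\end{aligned}
$$

For the second integral, $w=a^{p-2}$ unless $a<e$. Where $a<e$, Lemma A.1(b) gives
$$
\big|(a^{p-2}-w)\langle\dot g,h\rangle\big|\le a^{p-2}\cdot\ell a\|h\|=a^{p-1}e\le e^p .
$$
The second term of (5) is thus at most $\langle G,h\rangle+pI$. The three error terms add up to $\big(\frac p2+p+1-\frac p2\big)I=(p+1)I$. ∎

## B Missing Proofs for Plain SGD

Write $\mathbb E_k$ for expectation conditional on $x^0,\dots,x^k$, and put $\zeta_k=\nabla f(x^k,\xi^k)-\nabla f(x^k)$. For a constant step size, $x^{k+1}=x^+-\eta\zeta_k$, where $x^+=x^k-\eta\nabla f(x^k)$.

### B.1 Non-convex setup: proof of Theorem 4.1

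Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. We can therefore extend $\nabla f(x)/L$ by one coordinate to a vector $z\in\mathbb R^{d+1}$ with $\frac L2\|z\|^2=f(x)-f^*$. The descent inequality then reads
$$
f(x+h)-f^*\le\tfrac L2\|z+(h,0)\|^2 .
$$
Apply this at $x^+$ with $h=-\eta\zeta_k$. By (2), (3) and $f(x^+)\le f(x^k)-\frac\eta2\|\nabla f(x^k)\|^2$, whenever $F_k>0$ we have
$$
\mathbb E_kF_{k+1}^{p/2}\le F_k^{p/2}-\frac\eta4F_k^{p/2-1}\|\nabla f(x^k)\|^2+2L^{p/2}\eta^p(\rho-1)\|\nabla f(x^k)\|^p .
$$

Let $\nu$ be the first $k$ with $\|\nabla f(x^k)\|<\varepsilon$ or $F_k>64F_0$. For $k<\nu$ we have $\|\nabla f(x^k)\|^p\le\varepsilon^{p-2}\|\nabla f(x^k)\|^2$. The step size satisfies
$$
16(\rho-1)(\eta L)^{p-1}(64K)^{1-p/2}\le1 .
$$
Hence, for $k<\nu$,
$$
\mathbb E_kF_{k+1}^{p/2}\le F_k^{p/2}-\frac\eta8(64F_0)^{p/2-1}\varepsilon^2 .
$$
Optional stopping and Fatou's lemma give $\mathbb E\nu\le64F_0/(\eta\varepsilon^2)$ and $\mathbb EF_\nu^{p/2}\le F_0^{p/2}$. By Markov's inequality, each of the events $\{\nu>N\}$ and $\{F_\nu>64F_0\}$ has probability at most $1/8$. Outside them, $\nu\le N$ and $\|\nabla f(x^\nu)\|<\varepsilon$. ∎

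### B.2 Non-convex setup: proof of Theorem 4.2

**The objective.** Fix an even $C^\infty$ function $\beta:\mathbb R\to[0,1]$ supported on $\{3/4\le|t|\le5/4\}$, with $\beta(1)=1$. Fix a compactly supported $C^\infty$ function $\chi\ge0$ with $\chi(t)=1-t$ on $[0,1/2]$. For $s=A\sqrt{F_0/L}$, define
$$
f(u,y)=\sum_{j\ge0}4^jF_0\;\chi\Big(\frac{\varepsilon u}{4^jF_0}\Big)\,\beta\Big(\frac y{2^js}\Big),\qquad x^0=(0,s).
$$
The summands have disjoint supports, $f^*=0$, and $f(x^0)=F_0$.

The second derivatives are bounded by absolute multiples of $\varepsilon^2/F_0$, $\varepsilon/s$ and $F_0/s^2$. Each of these is at most $L/A^2$ when $K\ge A^2$. Fix an absolute constant $A$ large enough that $f$ is $L$-smooth, and set $c=1/(256A)$.

Put $t_j=4^jF_0/8$. *Lane $j$* is the set of points with $|y|=2^js$ and $0\le\varepsilon u\le t_{j+1}$. On every lane, $\nabla f=(-\varepsilon,0)$. It suffices to keep all iterates on lanes.

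**The oracle.** Let $S_k=\varepsilon^2\sum_{i<k}\eta_i$. For $k<N$, let $j(k)$ be the least $j\ge0$ with $S_{k+1}\le t_j$, and put
$$
Y_k=2^{j(k)}s,\qquad \pi_k=\min\Big\{1,\ (\rho-1)\Big(\frac{\varepsilon\eta_k}{2Y_k}\Big)^p\Big\}.
$$
The oracle is exact except at lane points $(S_k/\varepsilon,y)$ with $k<N$ and $|y|<Y_k$. The numbers $S_k$ are distinct, so such a point determines $k$.

At such a point the oracle tosses a coin with success probability $\pi_k$ and returns $(-\varepsilon,-\Delta/\eta_k)$. On failure, $\Delta=0$. On success, $y+\Delta=\pm Y_k$ with probabilities $(1\pm y/Y_k)/2$. Then $\mathbb E\Delta=0$ and $|\Delta|\le2Y_k$, so Assumption 2.3 holds with $\sigma=0$.

We may regard the coins of all $N$ steps as independent and tossed in advance. While the iterates stay on lanes, the first coordinate of $x^k$ is $S_k/\varepsilon$ and the lane index never decreases. A success at step $k$ makes the index at least $j(k)$.

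**A likely event.** Put $\lambda_k=\varepsilon^2\eta_k/t_{j(k)}$. Then
$$
\frac{\varepsilon\eta_k}{2Y_k}=16\cdot2^{j(k)}\lambda_k\,c\sqrt K .
$$
The hypothesis on $N$ says that $(\rho-1)(c\sqrt K)^p\ge N^{p-1}$. Consequently
$$
\pi_k\ge\min\big\{1,\ N^{p-1}(16\cdot2^{j(k)}\lambda_k)^p\big\}. \tag{6}
$$
Call $j\ge1$ *full* if $\sum_{k:\,j(k)=j}\lambda_k\ge1/2$. For a full $j$, either one of its steps has $\pi_k=1$, or (6) and Hölder's inequality give
$$
\sum_{k:\,j(k)=j}\pi_k\ge(8\cdot2^j)^p .
$$
So, with probability at least $1-\sum_{j\ge1}e^{-8\cdot2^j}>0.99$, every full $j$ has a successful coin. We work on this event.

**The iterates stay on lanes.** Suppose $x^0,\dots,x^k$ lie on lanes, and put $j=j(k)$. Since $S_{k+1}\le t_j$, it suffices to show that the index after step $k$ is at least $j-1$.

This is immediate if $j\le1$. It also holds if $S_k>t_{j-1}$, since $x^k$ lies on a lane. If $\lambda_k\ge1/16$, then $\pi_k=1$ by (6), and the index becomes at least $j$.

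In the remaining case $j\ge2$ and
$$
\tfrac34t_{j-1}=t_{j-1}-\tfrac1{16}t_j<S_k\le t_{j-1}.
$$
The steps $i<k$ with $S_{i+1}>t_{j-2}$ all have $j(i)=j-1$. Their values $\varepsilon^2\eta_i$ sum to at least $S_k-t_{j-2}>t_{j-1}/2$. Thus $j-1$ is full. All its steps precede $k$ and one of them succeeded, so the index is already at least $j-1$. This completes the induction.

**Realization by sample functions.** The oracle is random at only finitely many points. Around them choose disjoint balls on which $\|\nabla f\|\ge\varepsilon/2$. In each ball, add to $f$ the random multiple $-\Delta/\eta_k$ of a smooth bump whose gradient equals $(0,1)$ at the center and has norm at most $2$.

The resulting functions $f(\cdot,\xi)$ have mean $f$ and produce the same trajectory on the event above. They satisfy the moment bound with $4^p(\rho-1)$ in place of $\rho-1$. Running the construction with $(\rho-1)/4^p$ only replaces $c$ by $c/4$. ∎

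### B.3 Convex setup: proofs of Theorem 4.3 and Proposition 4.4

**Step 1: one iteration.** The condition $\eta\le\eta_*$ gives
$$
3\eta L\le\frac18,\qquad \frac{(\rho-1)(\eta L)^{p-1}}{p-1}\le\frac1{24}. \tag{7}
$$
Apply Lemma A.3 at $x^+$ with $h=-\eta\zeta_k$. The linear term has conditional mean zero. Lemma A.2, Assumption 2.3 and (7) then give
$$
\mathbb E_kV_\tau(x^{k+1})\le V_{\tau+\eta}(x^k)-\frac34\eta\|\nabla f(x^k)\|^p+\frac{3L^{p-1}}{p-1}\eta^p\sigma^p. \tag{8}
$$
By monotone convergence, (8) also holds for $\tau=\infty$.

**Step 2: the total noise.** Sum (8) with $\tau=\infty$ and use Lemma A.1(d):
$$
\eta\sum_{k<N}\mathbb E\|\nabla f(x^k)\|^p\le\frac{4L^{p-1}}{3(p-1)}\big(R_0^p+3N\eta^p\sigma^p\big). \tag{9}
$$
With Assumption 2.3 and (7), this yields
$$
\eta^p\sum_{k<N}\mathbb E\|\zeta_k\|^p\le\frac1{18}R_0^p+\frac76N\eta^p\sigma^p. \tag{10}
$$

**Step 3: the averaged iterate.** Put $r_k=\|x^k-x^*\|$ and $Z_k=r_k^2+\eta\sum_{i<k}F_i$. Convexity and $\|\nabla f(x^k)\|^2\le2LF_k$ give $\|x^+-x^*\|^2\le r_k^2-\eta F_k$. Hence the vector
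$$
z=\Big(x^+-x^*,\ \big(\eta\textstyle\sum_{i\le k}F_i\big)^{1/2}\Big)\in\mathbb R^{d+1}
$$
satisfies $\|z\|^2\le Z_k$ and $Z_{k+1}=\|z-(\eta\zeta_k,0)\|^2$. By (2) and (10),
$$
\mathbb EZ_N^{p/2}\le\frac{10}9R_0^p+\frac73N\eta^p\sigma^p. \tag{11}
$$
Therefore
$$
[Z_N]_{p/2}\le\Big(\frac{10}9R_0+\frac73N^{1/p}\eta\sigma\Big)^2\le3R_0^2+11N^{2/p}\eta^2\sigma^2 .
$$
Since $f(\bar x^N)-f^*\le Z_N/(\eta N)$, Proposition 4.4 follows. From now on $\sigma=0$.

**Step 4: almost sure convergence.** By (9), $\sum_k\|\nabla f(x^k)\|^p<\infty$ almost surely. For every $z\in X^*$, inequality (2) gives
$$
\mathbb E_k\|x^{k+1}-z\|^p\le\|x^k-z\|^p+2\eta^p(\rho-1)\|\nabla f(x^k)\|^p .
$$
A nonnegative process whose conditional increments are bounded above by an almost surely summable nonnegative adapted sequence converges almost surely (Robbins and Siegmund, 1971). So, almost surely, $\|x^k-z\|$ converges for all $z$ in a countable dense subset of $X^*$, and hence for all $z\in X^*$.

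The iterates are then bounded. Any cluster point lies in $X^*$, because $\nabla f(x^k)\to0$. Taking $z$ to be a cluster point proves part 1.

**Step 5: decay of the full potential.** Put $v_k=\mathbb EV_\infty(x^k)$. Lemma A.1(d), Hölder's inequality and (11) give
$$
v_k\le2qR_0\big(\mathbb E\|\nabla f(x^k)\|^p\big)^{1/q}.
$$
By (8), $v_{k+1}\le v_k-\frac34\eta\,(v_k/(2qR_0))^q$. As long as $v_{k+1}>0$, convexity of $t\mapsto t^{1-q}$ implies
$$
v_{k+1}^{1-q}\ge v_k^{1-q}+\tfrac34(q-1)\eta(2qR_0)^{-q}.
$$
Summing, and using $q/(q-1)=p$ and $1/(q-1)=p-1$, we obtain
$$
v_k\le C_pR_0^p(\eta k)^{1-p}\qquad(k\ge1). \tag{12}
$$

**Step 6: the last iterate.** Insert $\|\nabla f(x^k)\|^p\ge V_{\tau+\eta}(x^k)/(\tau+\eta)$ into (8). Since $1-\frac34u\le(1+u)^{-3/4}$ for $u\ge0$,
$$
\mathbb EV_\tau(x^{k+1})\le\Big(\frac{\tau+\eta}{\tau+2\eta}\Big)^{3/4}\,\mathbb EV_{\tau+\eta}(x^k).
$$
Put $T=\eta N$ and $n=\lfloor N/2\rfloor$, and let $s\ge\eta$. Apply this inequality backward from time $N$, with $\tau=s,s+\eta,\dots,s+(n-1)\eta$. The factors telescope:
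$$
\mathbb EV_s(x^N)\le\Big(\frac{s+\eta}{s+(n+1)\eta}\Big)^{3/4}v_{N-n}\le\Big(\frac{4s}T\Big)^{3/4}v_{N-n}.
$$
By (12) and $V_s\ge s\,a_s^p$,
$$
\mathbb E\,a_s(x^N)^p\le C_p\Big(\frac{R_0}T\Big)^p\Big(\frac Ts\Big)^{1/4}. \tag{13}
$$
For $0<s<\eta$, Lemma A.1(b) gives $a_s\le a_0\le2a_\eta$. So (13) holds for all $s>0$ after enlarging $C_p$.

Let $s_i=2^{-i}T$. By Lemma A.1(b,c),
$$
2F_N=\int_0^\infty a_\gamma(x^N)^2\,d\gamma\le\sum_{i\ge1}s_i\,a_{s_i}(x^N)^2+\frac{r_N^2}T .
$$
Subadditivity of $t\mapsto t^{p/2}$, together with (11) and (13), gives
$$
\mathbb EF_N^{p/2}\le C_p\Big(\frac{R_0^2}T\Big)^{p/2}\Big(1+\sum_{i\ge1}2^{-i(p/2-1/4)}\Big).
$$
The series converges, which proves part 2.

**Step 7: linear convergence.** Under the error bound, Lemma A.1(d) gives $V_\infty(x)\le q\|\nabla f(x)\|^p/\mu$. By (8),
$$
v_N\le\Big(1-\frac{3\eta\mu}{4q}\Big)^Nv_0 .
$$
The same lemma gives $\mathbb E\|\nabla f(x^N)\|^p\le(p-1)Lv_N$ and $v_0\le L^{p-1}R_0^p/(p-1)$. This proves part 3. ∎

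## C Extending the Analysis to Acceleration

### C.1 The method

An estimate of $\nabla M_\gamma$ with small relative error lets us solve a moderately conditioned proximal problem by acceleration. The solution gives an estimate of the same kind for a smoother envelope, and we repeat. This nests the proximal reduction of Catalyst (Lin et al., 2015), in the spirit of recursive preconditioning (Spielman and Teng, 2014).

Set
$$
J=\Big\lceil\sqrt{\ln\kappa/\ln\ln\kappa}\Big\rceil,\qquad Q=(2\kappa)^{1/J}\ge2,\qquad\theta=Q^{-1/2},
$$
$$
\gamma_j=\frac{Q^j-1}L,\qquad\Gamma_j=\gamma_j-\gamma_{j-1},\qquad\alpha_j=\frac{7^{j-J}}Q,
$$
$$
B=\big\lceil(2\rho)^{1/(p-1)}\alpha_0^{-q}\big\rceil,\qquad n=\big\lceil4\sqrt Q\,\ln(Q/\alpha_0)\big\rceil .
$$

> **Algorithm 2: Nested accelerated SGD**
>
> $\mathrm{Grad}_0(x)$ returns the mean of $B$ fresh stochastic gradients at $x$.
>
> For $j\ge1$, $\mathrm{Prox}_j(x)$ sets $y_0=v_0=x$, performs the following updates for $t=0,\dots,n-1$, and returns $y_n$:
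> $$z_t=\frac{y_t+\theta v_t}{1+\theta},\qquad u_t=\Gamma_j\,\mathrm{Grad}_{j-1}(z_t)+z_t-x,$$
> $$y_{t+1}=z_t-\theta^2u_t,\qquad v_{t+1}=(1-\theta)v_t+\theta(z_t-u_t).$$
>
> For $j\ge1$, $\mathrm{Grad}_j(x)$ returns $(x-\mathrm{Prox}_j(x))/\Gamma_j$.
>
> **Return:** $\hat x=\mathrm{Prox}_1(\mathrm{Prox}_2(\cdots\mathrm{Prox}_J(x^0)\cdots))$.

All coefficients are fixed in advance, so the method is linear.

**Lemma C.1.** *For every $x$ and $0\le j\le J$,*
$$
\big[\mathrm{Grad}_j(x)-g_{\gamma_j}(x)\big]_p\le\alpha_j\|g_{\gamma_j}(x)\|. \tag{14}
$$
*For $1\le j\le J$,*
$$
\Big[\big(M_{\gamma_{j-1}}(\mathrm{Prox}_j(x))-f^*\big)^{1/2}\Big]_p\le(1+\alpha_j)\big(M_{\gamma_j}(x)-f^*\big)^{1/2}. \tag{15}
$$

*Proof.* For $j=0$, repeated use of (2) bounds the $p$-th moment of the error by
$$
2(\rho-1)B^{1-p}\|\nabla f(x)\|^p\le\alpha_0^p\|\nabla f(x)\|^p .
$$

Let $j\ge1$ and assume (14) for $j-1$. Write $\Gamma=\Gamma_j$, $\alpha=\alpha_{j-1}$ and $\phi=M_{\gamma_{j-1}}$, and put
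$$
\Phi(y)=\Gamma\phi(y)+\tfrac12\|y-x\|^2 .
$$
Since $\Gamma\ell_{\gamma_{j-1}}=Q-1$, the function $\Phi$ is $1$-strongly convex and $Q$-smooth. Its minimizer is $y^*=x-\Gamma g_{\gamma_j}(x)$, and $\Phi(y^*)=\Gamma M_{\gamma_j}(x)$. Define
$$
D=\|x-y^*\|=\Gamma\|\nabla\phi(y^*)\|,\qquad 
E_t=\Big(2\big(\Phi(y_t)-\Phi(y^*)\big)+\|v_t-y^*\|^2\Big)^{1/2}.
$$
Then $\|y_t-y^*\|\le E_t$, $\|z_t-y^*\|\le E_t$ and $E_0\le QD$.

If $u_t=\nabla\Phi(z_t)$, the update is Nesterov's method, and we recall its usual estimate. Smoothness gives $2\Phi(y_{t+1})\le2\Phi(z_t)-\theta^2\|u_t\|^2$. Since $\theta(v_t-z_t)=z_t-y_t$,
$$
\begin{aligned}
\|v_{t+1}-y^*\|^2\le{}&(1-\theta)\|v_t-y^*\|^2+\theta\|z_t-y^*\|^2+\theta^2\|u_t\|^2\\
&-2\theta\langle u_t,z_t-y^*\rangle-2(1-\theta)\langle u_t,z_t-y_t\rangle .
\end{aligned}
$$
Add the two inequalities, and bound the inner products by strong convexity and convexity, respectively. This gives $E_{t+1}^2\le(1-\theta)E_t^2$.

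In general, let $e_t=u_t-\nabla\Phi(z_t)$. This error moves $y_{t+1}$ by $\theta^2\|e_t\|$ and $v_{t+1}$ by $\theta\|e_t\|$. The function $\sqrt{2(\Phi-\Phi(y^*))}$ is $\sqrt Q$-Lipschitz, because $\|\nabla\Phi\|^2\le2Q(\Phi-\Phi(y^*))$. Therefore
$$
E_{t+1}\le(1-\theta/2)E_t+\sqrt2\,\theta\|e_t\| .
$$
The induction hypothesis, applied conditionally on $z_t$, gives
$$
[e_t]_p\le\alpha\,[\Gamma\nabla\phi(z_t)]_p\le\alpha\big(D+Q[E_t]_p\big).
$$
Since $\alpha Q\le1/7$, Minkowski's inequality yields
$$
[E_{t+1}]_p\le(1-\theta/4)[E_t]_p+\sqrt2\,\theta\alpha D .
$$
By the choice of $n$,
$$
[E_n]_p\le\alpha_0D+4\sqrt2\,\alpha D\le\alpha_jD .
$$
This proves (14). For (15), use
$$
\phi(y_n)-f^*\le M_{\gamma_j}(x)-f^*+\frac{E_n^2}{2\Gamma},\qquad \frac{D^2}{2\Gamma}\le M_{\gamma_j}(x)-f^*,
$$
then take square roots and apply Minkowski's inequality. ∎

### C.2 Proof of Theorem 4.6

Apply (15) conditionally for $j=J,\dots,1$. Since $\prod_{j=1}^J(1+\alpha_j)\le e^{7/(6Q)}\le2$,
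$$
[f(\hat x)-f^*]_{p/2}\le4\big(M_{\gamma_J}(x^0)-f^*\big)\le2\ell_{\gamma_J}R_0^2=\frac{2LR_0^2}{Q^J}=\varepsilon .
$$
One call of $\mathrm{Prox}_j$ uses $Bn^j$ stochastic gradients, so the total is at most $2Bn^J$. For an absolute constant $C$,
$$
n^J\le\sqrt{2\kappa}\,(C\ln\kappa)^J,\qquad B\le C_p\,\rho_p\,(7^JQ)^q .
$$
Both $J\ln\ln\kappa$ and $\ln Q$ are $O(\sqrt{\ln\kappa\ln\ln\kappa})$, which gives the stated bound. ∎

### C.3 Proof of Proposition 4.7

We combine Nesterov's quadratic with Bernoulli masking, a device also used by Arjevani et al. (2023). Put $t=\lceil2N/m\rceil$.

The construction in Theorem 2.1.7 of Nesterov (2004) gives a convex $L$-smooth quadratic on $\mathbb R^{2t+1}$, with $x^0=0$ and $\|x^*\|=R_0$, that has two properties.

- At a point supported on the first $i$ coordinates, the gradient is supported on the first $i+1$.
- Every point supported on the first $t$ coordinates has gap at least $3LR_0^2/(32(t+1)^2)$.

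Use the masked oracle of Remark 4.5. The expected number of calls with $\xi=1$ is $N/m$, so with probability at least $1/2$ there are at most $t$ of them. On that event, the output of a span method is supported on the first $t$ coordinates. Since $t+1\le2N/m+2$, the claim follows. ∎
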